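\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Pts}{\mathcal{C}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ru}{R^*_{unf}}
\newcommand{\eps}{\varepsilon}

\title{Equitable Clustering by Lottery:\\ The Exact Threshold and Price of Equity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\alpha$-equitable clustering, no point may be served more than $\alpha$ times worse than the points it regards as similar. For deterministic solutions, the problem can be infeasible for every $\alpha<2$, its Price of Fairness (PoF) is unbounded, and the known algorithms need similar points to be close. We ask how much equity a \emph{lottery} over sets of at most $k$ centers can offer in expectation, when every point uses its nearest center, and we answer this exactly. Let $D$ be the diameter, and let $\rho$ be the largest minimum distance among $k+1$ points, which is at most twice the optimal $k$-center radius. In every metric space, a polynomial-time algorithm brings the expected distances of \emph{all} points within a factor $1+\sqrt{\rho/D}$ of one another, and this threshold is best possible. We determine the entire trade-off between equity and cost. At $\alpha=2$ the PoF is exactly $2$, with no assumption on the similarity sets. On connected data of large diameter, equity $1+\eps$ is compatible with radius $O(\rho/\eps^2)$ in every outcome, and this order is optimal. In contrast, the deterministic problem with arbitrary similarity sets is NP-hard even when the radius, the fairness and the number of centers are all relaxed by constant factors. We also extend our method to $k$-median and other norms.
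\end{abstract}

\section{Introduction}

A clustering of a finite metric space $(\Pts,d)$ selects a set $S\subseteq\Pts$ of at most $k$ centers and serves each point from one of them. When the points are people, the distance to the center measures how well a person is treated. It may be the trip to a clinic, or the mismatch between a user and the profile behind that user's recommendations. People compare this distance with that of their peers. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas \cite{CDEST} captured such comparisons in the $\alpha$-Equitable $k$-Center problem, where nobody's distance may exceed $\alpha$ times that of a similar point.

One would like $\alpha$ to be close to $1$, at a small cost, whoever compares themselves with whom. The results of \cite{CDEST} show how far deterministic solutions are from this goal. For $\alpha<2$ there may be no solution. For $\alpha\ge2$ the best solution can be arbitrarily more expensive than an unconstrained one. The approximation algorithm needs similar points to be close in the metric. Finally, equity is reached by sending people past their nearest center to a more distant one. The resulting loss of welfare is one of the examples in the critique of fair clustering in \cite{DEMZ}.

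In many applications, however, the centers are chosen repeatedly. Mobile clinics move, and representative users are reselected. A person then cares about the average service over time, and the planner is choosing a lottery over center sets. We study equity in this setting under a strict requirement: \emph{every point always uses its nearest open center}. The planner therefore cannot adjust one person's distance separately, since opening or withholding a center affects everyone around it. Even so, all of the difficulties above can be overcome, and the best achievable equity has a closed form.

\subsection{Formal problem definitions}

The input consists of a metric space $(\Pts,d)$ on $n$ points, an integer $1\le k<n$, a value $\alpha\ge1$, and a similarity set $\Sim_j\subseteq\Pts$ for each point $j$. In statements about running time, all numbers are rational.

A \emph{$k$-lottery} is a distribution over nonempty sets $S\subseteq\Pts$ with $|S|\le k$. The \emph{cost} of $j$ is
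\[
f_j=\E[d(j,S)],\qquad\text{where } d(j,S)=\min_{i\in S}d(i,j).
\]
The \emph{value} of the lottery is $\max_j f_j$. Its \emph{radius} is the largest $d(j,S)$ over all points and all outcomes. The lottery is \emph{$\alpha$-equitable} if every $j$ with $\Sim_j\neq\emptyset$ satisfies the chosen one of the two constraints of \cite{CDEST}:
\begin{itemize}
\item \textbf{Per-Point Fairness (PP):} $f_j\le\alpha\min_{j'\in\Sim_j}f_{j'}$.
\item \textbf{Aggregate Fairness (AG):} $f_j\le\frac{\alpha}{|\Sim_j|}\sum_{j'\in\Sim_j}f_{j'}$.
\end{itemize}
It is \emph{universally $\alpha$-equitable} if $\max_jf_j\le\alpha\min_jf_j$. Such a lottery satisfies PP and AG for every choice of similarity sets, so the planner does not need to know them.

A \emph{deterministic solution}, as in \cite{CDEST}, is one set $S$ together with an arbitrary assignment $\phi:\Pts\to S$. There the cost of $j$ is $d(j,\phi(j))$.

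\subsubsection{The parameters of an instance}

Let $D$ be the diameter of $\Pts$, let $\Ru$ be the optimal value of ordinary $k$-center, and let $R_m=\max_j\max_{j'\in\Sim_j}d(j,j')$. The standing assumption of \cite{CDEST} is $R_m=O(\Ru)$. We do not make it.

A set is \emph{$\rho$-separated} if all its pairwise distances exceed $\rho$. Let $\rho_k$ be the least $\rho$ such that every $\rho$-separated set has at most $k$ points. Equivalently, $\rho_k$ is the largest minimum distance among $k+1$ points. A maximal $\rho_k$-separated set covers $\Pts$ with radius $\rho_k$, and any $k+1$ points include two from the same optimal cluster. Hence
\[
\Ru\le\rho_k\le2\Ru .
\]

\subsection{Our contributions and discussion of our results}

For $0<\rho\le M\le D$ define
\begin{equation}\label{eq:m}
m(M)=M-\frac{\rho}{2}-\frac{(M-\rho)^2}{2(D-\rho)},
\end{equation}
where the last term is $0$ if $\rho=D$. This function increases from $m(\rho)=\rho/2$ to $m(D)=D/2$. Our main result is that $[m(M),M]$ is the narrowest range with upper end $M$ into which all costs can always be placed.

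\begin{theorem}\label{thm:main}
Given any instance and any $\rho,M$ with $\rho_k\le\rho\le M\le D$, a deterministic polynomial-time algorithm outputs a $k$-lottery with
\[
m(M)\le f_j\le M\qquad\text{for every } j\in\Pts .
\]
\end{theorem}

\begin{theorem}\label{thm:tight}
For all $0<\rho<D$ and $\eta>0$, there is an instance with diameter $D$ and $\rho_k=\rho$ on which:
\textbf{(i)} for each $M\in[\rho,D]$, every $k$-lottery of value at most $M$ has a point of cost at most $m(M)+\eta$;
\textbf{(ii)} no $k$-lottery is universally $\alpha$-equitable with $\alpha\le1+\sqrt{\rho/D}-\eta$.
\end{theorem}

The two structural questions of \cite{CDEST} are for which $\alpha$ a solution exists, and what the Price of Fairness (PoF) is. For lotteries, both now have exact answers.

\begin{corollary}\label{cor:main}
\textbf{(i)} If $1+\sqrt{\rho_k/D}\le\alpha\le2$, then a universally $\alpha$-equitable $k$-lottery of value at most $\rho_k/(\alpha-1)\le2\Ru/(\alpha-1)$ can be found in polynomial time, without knowing $\rho_k$.

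\textbf{(ii)} In particular, on every instance we can find a universally $2$-equitable $k$-lottery of value at most $2\Ru$. There also exists one whose value is at most twice that of the best unconstrained $k$-lottery. The factor $2$ in the value is optimal in both statements.

\textbf{(iii)} For fixed $\alpha\in(1,2]$, the worst-case ratio of the best universally $\alpha$-equitable value to $\Ru$ tends to $\alpha/(\alpha-1)$ as $D/\Ru\to\infty$.
\end{corollary}

Thus nearly perfect equity is available whenever the clusters are small compared with the whole data set, regardless of $n$ and of the dimension. The bound $2\Ru$ in (ii) equals the best radius that a polynomial-time algorithm can guarantee for $k$-center with no fairness constraint, unless P$=$NP \cite{HS}.

The lotteries of Theorem \ref{thm:main} may have rare outcomes of large radius. Some restriction is needed to exclude them, since a small radius forces a remote point to be a center in every outcome, and then its cost is $0$. Join two points if their distance is at most $\sigma$, and call the components of this graph \emph{$\sigma$-components}. A $\sigma$-component is \emph{large} if its diameter exceeds $\sigma$, and \emph{small} otherwise.

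\begin{theorem}\label{thm:expost}
Let $\rho\ge\rho_k$, $\eps\in(0,1]$ and $\sigma\ge20\rho/\eps^2$. In polynomial time we can find a $k$-lottery of radius at most $5\sigma$ and value at most $4\rho/\eps$ with the following property. The costs of all points in large $\sigma$-components are within a factor $1+\eps$ of one another, and the costs inside each small $\sigma$-component are within a factor $2$ of one another.
\end{theorem}

The order $\rho/\eps^2$ is optimal (Corollary \ref{cor:radius}). Take $\eps=1$, $\rho=\rho_k$ and $\sigma=\max\{20\rho_k,R_m\}$, so that similar points share a component. The lottery is then $2$-equitable, and under the assumption of \cite{CDEST} \emph{every outcome} has radius $O(\Ru)$. Under the same assumption, the deterministic PoF is unbounded \cite{CDEST}.

Our next result shows that randomization is essential, and that the locality assumption of \cite{CDEST} cannot simply be dropped from the deterministic problem.

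\begin{theorem}\label{thm:det}
\textbf{(i)} For each $\alpha\in[1,2)$ there are arbitrarily large point sets on the line such that, when all points are similar, no deterministic solution with any $k<n$ satisfies PP. Here $\rho_k/D$ can be arbitrarily small.

\textbf{(ii)} Fix constants $\beta\ge\alpha\ge1$ and $a,c\ge1$, and consider either PP or AG with arbitrary similarity sets. Unless P$=$NP, no polynomial-time algorithm finds, on every feasible instance, a $\beta$-equitable deterministic solution with at most $ak$ centers whose radius is within a factor $c$ of the best $\alpha$-equitable deterministic solution with $k$ centers.
\end{theorem}

Finally, when only some pairs are similar, we may want to keep most costs far below the largest one. We therefore consider the objective $\|f\|_p$, which for $p=1$ is the expected $k$-median cost.

\begin{theorem}\label{thm:norms}
The following hold for both PP and AG.

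\textbf{(i)} Given any set $S_0$ of at most $k$ centers, we can find in polynomial time a $2$-equitable $k$-lottery with $f_j\le2d(j,S_0)+2R_m$ for all $j$.

\textbf{(ii)} Let the similarity sets, $\alpha\ge1$ and $p\in[1,\infty]$ be arbitrary. If an $\alpha$-equitable $k$-lottery with cost vector $f^*$ exists, then we can sample in polynomial time from a $17\alpha$-equitable $k$-lottery with $\|f\|_p\le9\|f^*\|_p$.

\textbf{(iii)} Some loss in fairness is necessary in (ii). For all constants $\alpha,c\ge1$ and $\alpha\le\beta<(1+1/e)\alpha$, it is NP-hard to distinguish instances that have an $\alpha$-equitable $k$-lottery with $\|f\|_1\le T$ from those that have no $\beta$-equitable one with $\|f\|_1\le cT$, where $T$ is part of the input.
\end{theorem}

Section \ref{sec:str} proves Theorems \ref{thm:tight} and \ref{thm:det}. Section \ref{sec:alg} proves Theorem \ref{thm:main}, Corollary \ref{cor:main} and Theorem \ref{thm:expost}. Section \ref{sec:norms} proves Theorem \ref{thm:norms}. We have not optimized the constants in Theorems \ref{thm:expost} and \ref{thm:norms}.

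\subsection{Related work}

The closest work is \cite{CDEST}, which introduced PP and AG. For $\alpha,k\ge2$ it finds a deterministic solution of radius at most $5\max\{R^*,R_m\}$, where $R^*$ is the fair optimum. Under the locality assumption it obtains bounded PoF with $2k$ centers, and also for AG with equal similarity radii. Its infeasible instances for $\alpha<2$ have $k=2$. The model follows the principle of \cite{Dwork} that similar individuals deserve similar treatment. Other randomized versions of this principle \cite{Anderson,Brubach} constrain which cluster a point joins, rather than comparing distances.

The $k$-lottery model is that of Harris, Li, Pensyl, Srinivasan and Trinh \cite{Harris}. They, and earlier Charikar and Li \cite{CL}, prove \emph{upper} bounds on the expected distance of each point. Equity also needs a matching \emph{lower} bound at every point, which is what we provide. We use the rounding of \cite{CL} as a black box in Section \ref{sec:norms}.

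Equal expected costs appear in the Equal Cost mechanism of Fotakis and Tzamos \cite{FT}. It equalizes them exactly on the line and the circle, with facilities allowed anywhere. Theorem \ref{thm:tight} shows that exact equality is impossible in our setting, and Theorem \ref{thm:main} gives the best substitute. We do not consider incentives. The maximum expected distance is studied as an objective for strategyproof mechanisms in \cite{BT}. For one center, averages of distance functions go back to the rendezvous value of Gross \cite{Gross}.

Several of our ingredients are known. Our starting lottery uses a farthest pair, as does \cite[Lemma 2.2]{CDEST}. Maximal separated sets come from \cite{HS}, and opening centers at the worst-served points comes from \cite{Gonzalez}. Building a lottery in continuous time is familiar from \cite{BM}. Combining a guarantee in expectation with one for each outcome follows \cite{AFSV}.

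\section{Structural properties of the problem}\label{sec:str}

\subsection{Limits of lotteries}

Fix $0<\rho<D$ and $0<\eta<\rho/2$. Put $B=(D-\rho)/2$, and choose $\delta\le\eta/2$ such that $B/\delta$ is an integer. Our instance is the shortest-path metric of a graph with a hub $o$. For each $y\in\{0,\delta,2\delta,\dots,B\}$ we attach two \emph{spokes} of length $\ell=\rho/2+y$ to the hub. Each spoke ends in a clique of $N$ points whose edges have length $\rho$.
\begin{itemize}
\item If $\ell\le\rho$, each clique point is joined to $o$ by an edge of length $\ell$.
\item If $\ell>\rho$, a path of length $\ell-\rho$ leaves $o$, with edges of length at most $\rho$. Its far end is joined to each clique point by an edge of length $\rho$.
\end{itemize}
Optionally, we also attach to $o$ a \emph{handle}, which is an arbitrarily long path with edges of length $\rho$.

Let $k$ be the number of cliques plus the number of points outside the cliques, and take $N\ge2k\rho/\eta$. Two points of a clique are at distance exactly $\rho$. Any $k+1$ points contain two from one clique, and $N>k$, so $\rho_k=\rho$. Without the handle, every point is within $D/2$ of $o$ and the diameter is $D$.

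\begin{lemma}\label{lem:hub}
Consider a $k$-lottery of value at most $M$ in which $d(o,S)\le D/2$ in every outcome. For every $s\in[0,1]$,
\[
f_o\le\frac{\rho}{2}+(1-s)(M-\rho)+s^2B+\eta .
\]
\end{lemma}

\begin{proof}
Write $H=d(o,S)$, $X=\max\{H-\rho/2,0\}$ and $X^-=\max\{\rho/2-H,0\}$. Then $0\le X\le B$. With $b=\E[X^-]\ge0$ we have $f_o=\rho/2+\E[X]-b$.

Consider a spoke of length $\ell=\rho/2+y$. If $X>y$, then $H>\ell$, so the spoke contains no center. Each of its clique points is then at distance $H+\ell=\rho+X+y$ from $S$. If $X\le y$, each clique point outside $S$ is at distance at least $\min\{\rho,H+\ell\}\ge\rho-X^-$ from $S$, and at most a $k/N$ fraction of the clique lies in $S$. In both cases the average distance over the clique is at least
\[
\rho+(X+y)\mathbf 1[X>y]-X^--\eta/2 .
\]
Taking expectations, for every grid value $y$ we get
\begin{equation}\label{eq:spoke}
\E\big[(X+y)\mathbf 1[X>y]\big]\le M-\rho+b+\eta/2 .
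\end{equation}

Let $x:[0,1]\to[0,B]$ be the nonincreasing step function that has the same distribution as $X$, and let $\Phi(\tau)=\int_0^\tau x$. If $x(\tau)>0$, take for $y$ the largest grid value strictly below $x(\tau)$. If $x(\tau)=0$, take $y=0$. In either case the left side of \eqref{eq:spoke} is at least $\Phi(\tau)+\tau y\ge\Phi(\tau)+\tau x(\tau)-\delta$. Therefore, outside finitely many points,
\[
(\tau\Phi(\tau))'=\Phi(\tau)+\tau x(\tau)\le\min\{2B\tau,\;M-\rho+b+\eta\}.
\]
Integrating the first bound over $[0,s]$ and the second over $[s,1]$ gives
\[
\E[X]=\Phi(1)\le s^2B+(1-s)(M-\rho)+b+\eta .
\]
Substituting this into the expression for $f_o$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Use the instance without the handle, decreasing $\eta$ if necessary. For (i), apply Lemma \ref{lem:hub} with $s=(M-\rho)/(D-\rho)$. The bound becomes $m(M)+\eta$.

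For (ii), let $M$ be the value of the lottery and let $s=\sqrt\rho/(\sqrt D+\sqrt\rho)$. Then $s^2B=\rho(1-2s)/2$, and the lemma reads $f_o\le(1-s)M+\eta$. A clique point is at distance at least $\rho/2$ from every other point, so $M\ge(1-k/N)\rho/2\ge\rho/4$. Hence $f_o/M\le1-s+4\eta/\rho$. Since $1/(1-s)=1+\sqrt{\rho/D}$, building the instance with a sufficiently small parameter in place of $\eta$ proves (ii).
\end{proof}

\begin{corollary}\label{cor:radius}
Let $\eps\in(0,1)$ and $Q<\rho/(2\eps^2)$. There are instances with $\rho_k=\rho$, a single $\rho$-component and arbitrarily large diameter, on which no $k$-lottery of radius at most $Q$ is universally $(1+\eps)$-equitable.
\end{corollary}

\begin{proof}
We may assume $2Q>\rho$. Build the instance with parameter $D=2Q$ and a long handle. Lemma \ref{lem:hub} applies to every lottery of radius at most $Q$. Since $\sqrt{\rho/(2Q)}>\eps$, the argument for Theorem \ref{thm:tight}(ii) gives the claim.
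\end{proof}

\begin{observation}\label{obs:star}
Take a star with hub $o$ and $N>k$ unit edges, so that $\Ru=1$. A leaf outside $S$ is at distance $1+d(o,S)$ from $S$. The value $M$ of a universally $\alpha$-equitable $k$-lottery therefore satisfies
\[
M\ge(1-k/N)(1+f_o)\ge(1-k/N)(1+M/\alpha).
\]
For $\alpha>1$ and $N\to\infty$, this gives $M\ge\alpha/(\alpha-1)-o(1)$. For $k\ge2$, all of this remains true after attaching one more point to $o$ by an arbitrarily long edge.
\end{observation}

\subsection{Limits of deterministic solutions}

\begin{proof}[Proof of Theorem \ref{thm:det}]
\textbf{(i)} Let $\Pts=\{0\}\cup\{1+i/N:0\le i\le N\}$, with $N>2\alpha/(2-\alpha)$. Here $D=2$ and $\rho_k=O(1/k)$. Suppose that a solution satisfies PP, and let $r$ be its least cost. All costs lie in $[r,\alpha r]$, and $r>0$ because some point is not a center. The point $1$ shows that $r\le1$, and the point $0$ shows that $\alpha r\ge1$.

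Let $z$ be the smallest point that exceeds $\max\{\alpha r,3/2\}$. It exists because $\alpha r<2$. The distance from $z$ to $0$ exceeds $\alpha r$. Its distance to any other point is at most
\[
z-1\le\max\{\alpha r-1,\,1/2\}+1/N<r,
\]
since $r-(\alpha r-1)\ge2-\alpha$ and $r-1/2\ge(2-\alpha)/(2\alpha)$. So the cost of $z$ cannot lie in $[r,\alpha r]$, a contradiction.

\textbf{(ii)} Hitting Set has no constant-factor approximation unless P$=$NP \cite{DS}. Let $E_1,\dots,E_N$ be nonempty subsets of $\{1,\dots,L\}$. Let $q$ be the size of a smallest hitting set, which we guess by trying all values. Fix an integer $\lambda>\max\{\beta^N,c\}$ of polynomial bit length.

Our points are divided into blocks, and each point has a level. Two points of one block with levels $i,i'$ are at distance $\lambda^{\max\{i,i'\}}$. Points of different blocks are at distance $\lambda^{L+1}$. This is an ultrametric.
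\begin{itemize}
\item There are $N$ \emph{main blocks}. Each has level-$0$ points $o_1,\dots,o_N$ and one point of each level $1,\dots,L$.
\item For each $e\le N$ there is a \emph{side block}. It has one level-$0$ point $p_e$ and one point of each level in $E_e$.
\end{itemize}
For each $e$, arrange $p_e$ and the $N$ copies of $o_e$ in a directed cycle. The similarity set of a point on a cycle consists of its successor, and all other similarity sets are empty. Thus PP and AG coincide. Set $k=N(q+1)\le2Nq$.

Take a hitting set of size $q$, and let $i(e)$ be one of its elements in $E_e$. Open the levels of the hitting set in each main block, and level $i(e)$ in the side block of $e$. Assign each point of the $e$-th cycle to level $i(e)$ in its own block, and every other point to any center in its own block. This solution is $1$-equitable, with $k$ centers and radius at most $\lambda^L$.

The supposed algorithm therefore returns a $\beta$-equitable solution with at most $2aNq$ centers and radius below $\lambda^{L+1}$. Every point is served inside its block, so each cost is $0$ or a power of $\lambda$. The costs on one cycle are within a factor $\beta^N<\lambda$ of one another, so they are equal. The cost of $p_e$ is either $0$ or $\lambda^i$ with $i\in E_e$. Hence in each main block, either $o_e$ or a point with level in $E_e$ is a center. Some main block has at most $2aq$ centers. Replacing each of its open points $o_e$ by an element of $E_e$ gives a hitting set of size at most $2aq$.
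\end{proof}

\section{Algorithms for equitable lotteries}\label{sec:alg}

We build the lottery by adding probability mass continuously. Each point has a rising cap on the cost it may accumulate, and only points that have reached their caps may become centers. This gives both bounds that we need. A point at its cap is served well from then on. A point far below its cap must be far from the points that reached theirs, so it keeps accumulating cost.

We start from the \emph{diametral lottery}, which opens one of two points at distance $D$, each with probability $1/2$. By the triangle inequality, its costs lie in $[D/2,D]$.

A \emph{rule with rates $(\gamma_j)$} maps a set $A\subseteq\Pts$ to a $k$-lottery $\Gamma(A)$ under which every $j\in A$ has cost at most $\gamma_j$. The rule is \emph{pure} if all outcomes of $\Gamma(A)$ are subsets of $A$. Pure rules are applied only to nonempty sets. We use two of them.
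\begin{itemize}
\item \textbf{The net rule.} For $\rho\ge\rho_k$, open a maximal $\rho$-separated subset of $A$. All rates equal $\rho$.
\item \textbf{The projection rule.} Draw $S_0$ from a fixed $k$-lottery, and move each center to its nearest point in $A$. If $j\in A$, the center of $S_0$ nearest to $j$ moves by at most $d(j,S_0)$. So this rule has rates $\gamma_j=2\,\E[d(j,S_0)]$.
\end{itemize}

A \emph{partial lottery} of mass $\tau$ gives the center sets nonnegative weights $w_S$ that sum to $\tau$. We think of $\tau$ as time, and write $F_j(\tau)=\sum_Sw_S\,d(j,S)$. Algorithm \ref{alg:sweep} completes a partial lottery to a lottery.

\begin{algorithm}[ht]
\KwIn{a rule $\Gamma$ with rates $\gamma_j$; affine caps $L_j(\tau)$ with slopes $\gamma_j$; a partial lottery of mass $u$ with $F_j(u)\le L_j(u)$ for all $j$}
$\tau\gets u$, $A\gets\emptyset$\;
\While{$\tau<1$}{
$A\gets A\cup\{j: F_j(\tau)=L_j(\tau)\}$\;
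Add mass distributed as $\Gamma(A)$, increasing $\tau$, until $\tau=1$ or some $j\notin A$ reaches its cap\;
}
Return the resulting lottery\;
\caption{The sweep}\label{alg:sweep}
\end{algorithm}

The loop runs at most $n+1$ times, and each $F_j$ is continuous, nondecreasing and piecewise linear. Let $A_\tau$ be the set of points that have reached their caps by time $\tau$.

\begin{observation}\label{obs:sweep}
Throughout the sweep:
\textbf{(a)} $F_j(\tau)\le L_j(\tau)$;
\textbf{(b)} $|F_i(\tau)-F_j(\tau)|\le\tau\,d(i,j)$;
\textbf{(c)} if the rule is pure, then $F_j'(\tau)\ge d(j,A_\tau)$ wherever the derivative exists.
\end{observation}

Part (a) holds because a point of $A$ accumulates cost no faster than its cap rises. Part (b) holds because each $d(\cdot,S)$ is $1$-Lipschitz. Part (c) holds because all open centers lie in $A_\tau$.

Now fix a pure rule whose rates all equal $\rho\le D$. For $M\in[\rho,D]$, call a lottery \emph{$M$-balanced} if all its costs lie in $[m(M),M]$. The diametral lottery is $D$-balanced. The next lemma shows that a sweep moves down the curve \eqref{eq:m} with no loss.

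\begin{lemma}\label{lem:round}
Suppose that an $M$-balanced lottery has value exactly $M$, and let $u\in[1/2,1)$. One sweep turns it into an $M'$-balanced lottery, where $M'=\rho+u(M-\rho)$.
\end{lemma}

\begin{proof}
Scale the lottery to mass $u$, and sweep with the common cap $L(\tau)=uM+\rho(\tau-u)$. The set $A_u$ is nonempty because the value is exactly $M$. Observation \ref{obs:sweep}(a) gives $F_j(1)\le L(1)=M'$.

For the lower bound, fix $j$ and let $h(\tau)=d(j,A_\tau)$, which is nonincreasing. Given $\tau$, let $x$ be a point of $A_\tau$ nearest to $j$, and let $\theta\in[u,\tau]$ be the time at which $x$ reached its cap. Observation \ref{obs:sweep}(b) gives $F_j(\theta)\ge L(\theta)-\theta h(\tau)$. By Observation \ref{obs:sweep}(c), $F_j$ grows at rate at least $h(\tau)$ on $[\theta,\tau]$. Therefore
\begin{equation}\label{eq:key}
F_j(\tau)\ge L(\tau)-\rho(\tau-\theta)+(\tau-2\theta)\,h(\tau).
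\end{equation}
We distinguish two cases.
\begin{itemize}
\item Suppose that $h(1)<\rho/2$. Apply \eqref{eq:key} at $\tau=1$. Since $\theta\ge u\ge1/2$, the coefficient $1-2\theta$ is not positive, and so
\[
F_j(1)\ge M'-\rho(1-\theta)+(1-2\theta)\frac{\rho}{2}=M'-\frac{\rho}{2}\ge m(M').
\]
\item Suppose that $h(1)\ge\rho/2$, so that $h(\tau)\ge\rho/2$ for all $\tau$. By \eqref{eq:key} and Observation \ref{obs:sweep}(c),
\[
(\tau F_j(\tau))'\ge F_j(\tau)+\tau h(\tau)\ge L(\tau)+(\tau-\theta)\big(2h(\tau)-\rho\big)\ge L(\tau).
\]
We integrate over $[u,1]$ and use $F_j(u)\ge u\,m(M)$ to obtain
\[
F_j(1)\ge u^2m(M)+u(1-u)M+\frac{\rho(1-u)^2}{2}
=M'-\frac{\rho}{2}-\frac{u^2(M-\rho)^2}{2(D-\rho)}=m(M').
\]
\end{itemize}
In both cases $F_j(1)\in[m(M'),M']$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the net rule, and start from the diametral lottery. We maintain a lottery that is $M_0$-balanced for some $M_0\ge M$. Let $M_1\le M_0$ be its value. If $M_1\le M$, the lottery is $M$-balanced because $m$ is increasing, and we stop. Otherwise it is $M_1$-balanced for the same reason, and we apply Lemma \ref{lem:round} with
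\[
u=\max\Big\{\frac12,\ \frac{M-\rho}{M_1-\rho}\Big\}.
\]
The invariant is preserved. Each round either reaches the target or at least halves the excess of the value over $\rho$. If $M>\rho$, we therefore stop after $O\big(1+\log\frac{D-\rho}{M-\rho}\big)$ rounds.

If $M=\rho$, the process need not stop, and we finish with a linear program. Scale the input so that $\rho/2$ and all distances are integers. Let $K=(2n+1)!\,D^{2n+1}$. If the process has not stopped after $q=\lfloor\log_2(KD)\rfloor+1$ rounds, all costs lie in $[\rho/2,\ \rho+2^{-q}D]$. Over the sets $S$ generated so far, minimize $z$ subject to
\[
w\ge0,\qquad\sum_Sw_S=1,\qquad\rho/2\le\sum_Sw_S\,d(j,S)\le z\quad\text{for all }j .
\]
The optimum is less than $\rho+1/K$. Apart from nonnegativity there are $2n+1$ constraints, with integer coefficients of absolute value at most $D$. By Cramer's rule, the optimum is a fraction with denominator at most $K$. Hence it is at most $\rho$, and an optimal $w$ is the required lottery.

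It remains to check bit lengths. An iteration of the sweep that ends when $j$ reaches its cap lasts for time $(L_j(\tau)-F_j(\tau))/(d(j,S)-\rho)$, where $S$ is the current set. So each iteration multiplies the common denominator of all stored numbers by an integer whose length is polynomial in the input. All rounds except possibly the last have $u=1/2$. Thus all numbers have polynomial length.
\end{proof}

We record two features of this proof. All outcomes of the lottery are $\rho$-separated. Also, the balance argument works for any pure rule with common rate $\rho$.

\begin{proof}[Proof of Corollary \ref{cor:main}]
\textbf{(i)} Write $\eps=\alpha-1$. For $\rho\le\eps^2D$ take $M=\rho/\eps$, which lies in $[\rho,D]$. If $\eps=1$, then $m(M)=M/2$. Otherwise $D-\rho\ge\rho(1-\eps^2)/\eps^2$, and so
\[
M-m(M)\le\frac{\rho}{2}+\frac{\rho(1-\eps)}{2(1+\eps)}=\frac{\eps M}{1+\eps}.
\]
In both cases $m(M)\ge M/\alpha$. Run the algorithm for every pairwise distance $\rho\le\eps^2D$, and keep the smallest $\rho$ for which all outcomes have at most $k$ points. The hypothesis $\rho\ge\rho_k$ was used only to bound these sizes, and the candidate $\rho_k$ succeeds. The same search removes the need to know $\rho_k$ in Theorem \ref{thm:expost}.

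\textbf{(ii)} Since $\rho_k\le D$, part (i) always applies with $\alpha=2$. Next, let $T>0$ be the value of any $k$-lottery. If $2T\ge D$, the diametral lottery has value at most $2T$. Otherwise, use the projection rule for the given lottery, with $\rho=M=2T$. Observation \ref{obs:star} shows that the factor $2$ is optimal.

\textbf{(iii)} Take $\rho=2\Ru$. For $M=O(\Ru)$ we have $M-m(M)=(1+o(1))\Ru$ as $D/\Ru\to\infty$. So some $M=(\alpha/(\alpha-1)+o(1))\Ru$ with $M\ge\rho$ satisfies $m(M)\ge M/\alpha$. Observation \ref{obs:star} gives the matching lower bound.
\end{proof}

\subsection{Bounding the radius of every outcome}

Outcomes of large radius occur when some region contains no point of $A$. To avoid them, we keep a sparse set of temporary centers open for a short initial period. These centers are sparse enough that, by the end of the period, some point in every region has reached its cap.

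\begin{proof}[Proof of Theorem \ref{thm:expost}]
\textbf{Small components.} Treat each small component as a metric space of its own. If its diameter is at most $\rho$, use its diametral lottery, or open its only point. Otherwise use the algorithm of Theorem \ref{thm:main} with $M=\rho$. In both cases the outcomes are $\rho$-separated, and the costs are at most $\rho$ and within a factor $2$ of one another.

Sample all these lotteries from one shared uniform random number, and let $Y$ be the union of the outcomes. Then $Y$ is $\rho$-separated and takes polynomially many values. A point of a small component has a center of that component within distance $\sigma$, while all other components are farther than $\sigma$ from it. So centers opened elsewhere do not affect its cost.

\textbf{Large components.} Let $V$ be the union of the large components, which we may assume is nonempty. We build a lottery for each fixed value of $Y$. The bounds below do not depend on $Y$, so they also hold after averaging over $Y$.

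Let $Z$ be a maximal $2\sigma$-separated subset of $V$. The component of a point $c\in Z$ contains a point farther than $\sigma/2$ from $c$. Walk toward that point in steps of length at most $\sigma$, and let $z_c$ be the first point of the walk that is farther than $\sigma/2$ from $c$. Then $d(c,z_c)\le3\sigma/2$, and hence $d(z_c,Z\cup Y)>\sigma/2$.

Set $a=3\rho/\eps$ and $s=\eps/3$. Sweep from mass $0$, giving the cap $L(\tau)=a+\rho\tau$ to the points of $V$ and no cap to the others. We change the rule once, at time $s$, and keep the set $A$ when we do so.
\begin{itemize}
\item Before time $s$, open $Y$ together with a maximal $\rho$-separated subset of $Z\cup A$ that contains $Z$.
\item From time $s$ on, open $Y$ together with a maximal $\rho$-separated subset of $A$.
\end{itemize}
Every such set is $\rho$-separated, so it has at most $k$ points. Both rules have rate $\rho$, so parts (a) and (b) of Observation \ref{obs:sweep} hold. The lower bound on $\sigma$ gives
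\[
\frac{s\sigma}{2}\ge\frac{10\rho}{3\eps}\ge a+\rho s=L(s).
\]

\textbf{Radius.} We claim that $A_s$ contains a point within $\sigma/2$ of each $z_c$. Otherwise, all centers used before time $s$ are farther than $\sigma/2$ from $z_c$. Then $F_{z_c}(s)>s\sigma/2\ge L(s)$, which violates the cap. Thus $A_s$ is nonempty, and every point of $V$ is within $2\sigma+3\sigma/2+\sigma/2=4\sigma$ of it. The radius on $V$ is therefore at most $2\sigma$ before time $s$, and at most $4\sigma+\rho\le5\sigma$ afterwards.

\textbf{Costs.} Let $j\in V$. The cap gives $F_j(1)\le a+\rho\le4\rho/\eps$. For $\tau\ge s$, let $x$ be the open center nearest to $j$, so that $(\tau F_j(\tau))'=F_j(\tau)+\tau d(j,x)$. If $x\in A_\tau$, this is at least $F_x(\tau)\ge a$, by Observation \ref{obs:sweep}(b). If $x\in Y$, it is at least $s\sigma\ge a$. Integrating over $[s,1]$ gives $F_j(1)\ge a(1-s)$. The ratio of any two costs in $V$ is thus at most
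\[
\frac{a+\rho}{a(1-s)}=\frac{1+\eps/3}{1-\eps/3}\le1+\eps. \qedhere
\]
\end{proof}

\section{Equitable lotteries for other objectives}\label{sec:norms}

With individual caps, one sweep can impose a Lipschitz lower bound on the costs of any given clustering.

\begin{lemma}\label{lem:floor}
Let $S_0$ be a nonempty set of at most $k$ centers, and let $\lambda\ge0$. Suppose that $0\le r_j\le(2+\lambda)D/2$ and $|r_i-r_j|\le\lambda\,d(i,j)$ for all $i,j$. In polynomial time we can find a $k$-lottery with
\[
\frac{r_j}{2+\lambda}\le f_j\le r_j+2d(j,S_0)\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $g$ be the cost vector of the diametral lottery, and let $u=\min_jr_j/g_j$. If $u\ge1$, the diametral lottery satisfies both bounds. Otherwise, scale it to mass $u$. Sweep with the projection rule for $S_0$ and the caps $L_j(\tau)=r_j+2(\tau-u)\,d(j,S_0)$. The set $A_u$ is nonempty by the choice of $u$, and the caps give the upper bound.

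Fix $j$, let $x$ be a point of $A_1$ nearest to $j$, and put $h=d(j,x)$. Since $x$ reached its cap, $f_x\ge r_x\ge r_j-\lambda h$. Hence $f_j\ge r_j-(1+\lambda)h$, which proves the lower bound when $h\le r_j/(2+\lambda)$. When $h>r_j/(2+\lambda)$, Observation \ref{obs:sweep}(c) gives $f_j\ge uD/2+(1-u)h\ge r_j/(2+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
\textbf{(i)} If $2R_m>D$, use the diametral lottery. Otherwise apply Lemma \ref{lem:floor} with $\lambda=0$ and $r_j=2R_m$. All costs are then at least $R_m$. For $j'\in\Sim_j$ this gives $f_j\le f_{j'}+R_m\le2f_{j'}$.

\textbf{(ii)} Minimize $\|t\|_p$ over $x,y,t\ge0$, subject to the fairness constraints on $t$ with parameter $\alpha$, which are linear, and to
\[
\sum_iy_i\le k,\qquad x_{ij}\le y_i\le1,\qquad\sum_ix_{ij}=1,\qquad\sum_id(i,j)x_{ij}\le t_j\le D,\qquad|t_i-t_j|\le d(i,j).
\]
An $\alpha$-equitable lottery gives a feasible point: take $t=f^*$, let $y_i$ be the probability that $i$ is open, and let $x_{ij}$ be the probability that $i$ serves $j$. By convex programming we find a feasible point with $\|t\|_p\le1.05\,\|f^*\|_p$.

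Given $(x,y)$ satisfying the first three constraints, the rounding of Charikar and Li \cite{CL} samples in polynomial time a set $S_0$ of at most $k$ centers with
\[
\E[d(j,S_0)]\le3.25\sum_id(i,j)x_{ij}\qquad\text{for every }j.
\]
Sample such an $S_0$, and then sample from the lottery of Lemma \ref{lem:floor} with $r=2t$ and $\lambda=2$. The overall costs satisfy
\[
t_j/2\le f_j\le2t_j+6.5\,t_j=8.5\,t_j .
\]
So $f$ satisfies the fairness constraints with parameter $17\alpha$, and $\|f\|_p\le9\|f^*\|_p$.

\textbf{(iii)} For every $\delta>0$, it is NP-hard to decide whether some $q$ sets of a given set system cover all elements, or every $q$ sets cover at most a $1-1/e+\delta$ fraction of them \cite{Feige}. By replicating elements, we may assume that there are at least $q/\delta$ of them.

We use the standard coverage metric; see \cite{Harris} for the related $1+1/e$ hardness of unconstrained lotteries. Create one point for each set and each element, $n_0$ points in all. Two sets are at distance $1$, and so are a set and any of its elements. Let $T=n_0+2$ and $N=\lceil cT/\delta\rceil$. Add a group $G$ of $N$ points at mutual distance $1/(\alpha N)$, and a point $v$ at distance $1/\alpha$ from each of them. All other distances are $2$. Every element has similarity set $\{v\}$, the other similarity sets are empty, and $k=q+1$.

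If a cover exists, open it together with one point of $G$. Each element has cost $1$ and $v$ has cost $1/\alpha$. This solution is $\alpha$-equitable, with $\|f\|_1\le T$.

In the other case, consider a lottery with $\|f\|_1\le cT$. Some point of $G$ has cost at most $\delta$. Hence $f_v\le1/\alpha+\delta$ and $\Pr[S\cap G=\emptyset]\le\alpha\delta$. When $S$ meets $G$, at most $q$ sets and elements are open. Then at most a $\delta$ fraction of the elements are centers, and at least a $1/e-2\delta$ fraction are at distance $2$ from $S$. So some element has cost at least $(1-\alpha\delta)(1+1/e-3\delta)$. For small $\delta$ this exceeds $\beta(1/\alpha+\delta)\ge\beta f_v$, so the lottery is not $\beta$-equitable.
\end{proof}

\end{document}
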